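# THE PRICE OF UTILITY-BLIND ACTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision-aware active learning uses a deployment utility table to choose labels. We determine how many labels this knowledge can save. A *utility-blind* policy must finish acquisition before the table is revealed. Its price is the factor by which its budget must grow to come within normalized regret $\varepsilon$ of the optimal utility-aware policy, for every table. With $K$ outcomes, we prove that the worst-case price is $\varepsilon^{-(1-1/K)}$, up to logarithmic factors and constants depending on $K$. The bound is independent of the model, noise, pool, budget, and number of actions. It follows from a new inequality in the comparison of experiments, which limits how many arbitrarily dependent signals can each outperform all the others combined on some decision problem. With three outcomes and two actions, the exponent falls from $2/3$ to $3/5$, through a connection with the point–line minimal distance problem. With many outcomes, the price is $\Theta(\varepsilon^{-2}\log K)$. Acquisition with any one fixed strictly proper score can pay $\Omega(\varepsilon^{-2})$ even for binary outcomes, where the optimal price is $\Theta(\varepsilon^{-1/2})$.

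## 1 INTRODUCTION

Labels are often collected before the costs of acting on predictions are settled. A dataset may later serve hospitals with different thresholds and treatment options. Utility-tailored acquisition is worthwhile to the extent that it outperforms labels collected without this information.

Anonymous (2026) studies the comparison through Domain-Utility-Sensitive Active Learning (DUSAL), which adds the Bayes value of a utility table to a strictly proper score. The blind control is Bayesian Estimate of Mean Proper Scores (BEMPS; Tan et al., 2021). DUSAL lowers regret in constructed problems. On public data, a benefit over BEMPS is not confirmed, and acquisition under a deliberately wrong table performs similarly. The accompanying theory proves convergence but leaves any label-complexity advantage open.

We ask how large that advantage can be for any method. There are infinitely many tables, and each may call for different queries, so even a finite answer needs an argument. A standard entropy potential gives a factor of order $\varepsilon^{-2}$. The true exponent is below one for every fixed number of outcomes. We make three contributions:

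1. **Sharp price of blindness.** Theorem 1 establishes the exponent $1-1/K$. The upper bound is attained by pooling the labels requested for a random list of tables, drawn without reference to the true one. The lower bound holds in a model with independent patient groups.
2. **A bound on irreplaceable information.** Theorem 2 shows that at most $\widetilde O_K(\varepsilon^{-(1-1/K)})$ signals can each beat all the others together by $\varepsilon$. It assumes neither conditional independence nor submodularity.
3. **Actions, outcomes, and scores.** Theorem 3 gives the exponent $3/5$ for three outcomes and two actions. Theorem 4 determines the price for many outcomes up to a constant. Proposition 2 shows that every fixed strictly proper score is polynomially suboptimal as a blind criterion.

## 2 RELATED WORK

**Decision-aware acquisition.** Javdani et al. (2014) and Chen et al. (2017) compare greedy and optimal policies for a known decision target. Filstroff et al. (2024), Huang et al. (2026), and Anonymous (2026) derive acquisition rules from a known loss. Here the competing policies differ in whether they know the loss.

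**Targets revealed after sampling.** The closest formulation we know is that of de Heide (2026). She obtains a factor $m$ when the target is one of $m$ coordinates and no observation helps with more than one, and notes that the argument needs this separation. Our observations may inform all tables at once. Reward-free exploration (Jin et al., 2020) also postpones the objective, but bounds worst-case sample size rather than overhead relative to each model's optimum.

**Prediction for many losses.** Decision calibration (Zhao et al., 2021), omniprediction (Gopalan et al., 2022; Hu et al., 2026), and U-calibration (Kleinberg et al., 2023) seek predictions that serve many decision makers. They do not select labels. The upper bound in Theorem 4 adapts the potential argument familiar from the first two. Our binary bound combines threshold mixtures (Schervish, 1989) with tangent approximation of convex curves (Dudley, 1974). That argument is specific to $K=2$: with more outcomes, experiments need not have a least upper bound in the Blackwell order (Bertschinger & Rauh, 2014).

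**Comparison of experiments and sampling.** The quantity in Theorem 2 is a prior-weighted deficiency (Le Cam, 1964). Its positivity is the operational definition of unique information (Bertschinger et al., 2014; Banerjee et al., 2018). We know of no earlier sharp bound on how many sources can have it. Our proofs borrow leave-one-out sampling (Clarkson, 1995), a minimax step (Moran & Yehudayoff, 2016), sensitivities (Langberg & Schulman, 2010), and the bounded-coefficient idea behind barycentric spanners (Awerbuch & Kleinberg, 2008).

## 3 UTILITY-BLIND ACTIVE LEARNING

A *model* consists of finite sets $\Theta$ and $\mathcal X$, a prior on $\Theta$, likelihoods $p(y\mid x,\theta)$ on $K\ge2$ outcomes, a deployment measure $\mu$ on $\mathcal X$, and a finite pool of inputs. The pool may contain copies of an input. Labels are independent given $\theta$. A fresh deployment case is $Z\sim\mu$ with outcome $Y\sim p(\cdot\mid Z,\theta)$. Write $\Delta$ for the outcome simplex and $D=K-1$ for its dimension.

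A *table* with $M$ actions is a matrix $U\in[0,1]^{M\times K}$ with rows $u_a$. Any utility can be put in this form by subtracting column minima and dividing by the largest regret, which is the scale used by DUSAL. The Bayes value $V_U(p)=\max_a u_a^\top p$ is convex and $1$-Lipschitz on $(\mathbb R^K,\|\cdot\|_1)$.

A *signal* is a finite-valued random variable $S$ jointly distributed with $Y$. Its value is

$$W_U(S)=\mathbb E\,V_U(P_S),\qquad P_S=\mathbb P(Y=\cdot\mid S).$$

By Jensen's inequality, refining a signal cannot lower its value.

A deterministic policy $A$ with budget $n$ adaptively reads at most $n$ pool labels and produces a transcript $T_A$. Taking Bayes actions at deployment gives expected regret

$$R_U(A)=\mathbb E\,V_U\big(p(\cdot\mid Z,\theta)\big)-W_U(Z,T_A).$$

A randomized policy is a mixture of deterministic ones, with the averaged regret. Let $R_U^\star(n)$ be the least regret at budget $n$. This benchmark knows $U$ and may plan without computational limits.

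### 3.1 The price of blindness

Let $\kappa_K(\varepsilon)$ be the least integer $k\ge1$ with the following property. For every model with $K$ outcomes and every $n$, some randomized policy $A$ with budget $kn$ satisfies

$$R_U(A)\le R_U^\star(n)+\varepsilon\qquad\text{for every table }U. \tag{1}$$

Define $\kappa_{K,M}(\varepsilon)$ in the same way using only tables with at most $M$ actions.

**Theorem 1** (Price of blindness). *For each $K\ge2$ there are $c_K,C_K>0$ such that, for $0<\varepsilon\le1$,*

$$c_K\,\varepsilon^{-(1-1/K)}\le\kappa_{K,K+1}(\varepsilon)\le\kappa_K(\varepsilon)\le C_K\,\varepsilon^{-(1-1/K)}\log^3(e/\varepsilon).$$

*For binary outcomes, $\kappa_2(\varepsilon)\le\lceil(2\varepsilon)^{-1/2}\rceil$.*

Equivalently, a $k$-fold budget reduces the worst-case advantage of knowing the utility to $k^{-K/(K-1)}$, up to logarithms. The lower bound is constructed in Section 4. The upper bounds are proved in Appendix B.2.

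### 3.2 Irreplaceable signals

For an index set $I$, write $S_I=(S_i)_{i\in I}$, and let $S_{-j}$ omit only $S_j$. Call $S_1,\dots,S_m$ *$\varepsilon$-irreplaceable* if there are tables $U_1,\dots,U_m$ with

$$W_{U_j}(S_j)\ge W_{U_j}(S_{-j})+\varepsilon\qquad\text{for every }j. \tag{2}$$

Subfamilies inherit this property. Let $N_K(\varepsilon)$ be the largest possible $m$ over all joint laws with a $K$-valued $Y$. Define $N_{K,M}(\varepsilon)$ by allowing at most $M$ actions.

**Theorem 2** (Irreplaceable information). *For $0<\varepsilon\le1$,*

$$N_K(\varepsilon)\le C_K\,\varepsilon^{-(1-1/K)}\log^3(e/\varepsilon).$$

*For sufficiently small $\varepsilon$, also $N_K(\varepsilon)\ge c_K\,\varepsilon^{-(1-1/K)}$.*

Signals can be redundant or complementary, so their values cannot be added. The proof, in Appendix B.1, compares the tables instead. After setting aside a few exceptional tables, it samples a small subset of the rest. Up to a small error, *any* information useful to the sampled tables must be proportionally useful to the unsampled ones. Revealing the sampled tables' signals therefore closes, on average, a constant fraction of the other gaps. Logarithmically many repetitions contradict Eq. (2).

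### 3.3 Acquisition under wrong tables

To *pool* several policies, run each from its own initial state and keep all labels, reusing any already read. Pooling $k$ policies with budget $n$ costs at most $kn$ labels.

**Proposition 1** (Pooling). *Fix a model. Assign a deterministic budget-$n$ policy $A_U$ to each table with at most $M$ actions, where $M=\infty$ is allowed, and write $N=N_{K,M}$.*

*(i) Draw $U_0,\dots,U_k$ independently from any finitely supported distribution. With probability at least $1-N(\varepsilon)/(k+1)$, pooling $A_{U_1},\dots,A_{U_k}$ gives regret under $U_0$ less than $R_{U_0}(A_{U_0})+\varepsilon$.*

*(ii) There is a random list of at most $\sum_{r\ge0}4(r+1)N(2^{r-1}\varepsilon)$ tables whose pooled policy has regret at most $R_U(A_U)+\varepsilon$ for every $U$.*

The rule $U\mapsto A_U$ can be the optimal policy, DUSAL, or any other method. Part (i) gives an explicit procedure when a distribution over plausible utilities is available.

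**Corollary 1** (All budgets and scores). *In each model and for each $\varepsilon$, one policy satisfies Eq. (1) after $4\kappa_K(\varepsilon)n$ labels, simultaneously for all $n$. At the same point, its expected score is at least the budget-$n$ optimum minus $\varepsilon$, for every proper score with values in $[0,1]$.*

Thus the same labels support both probability estimation and decisions. Both results are proved in Appendix B.2.

### 3.4 Grouped actions and many outcomes

The grouped-action experiments of Anonymous (2026) map several outcomes to two actions. This restriction changes the exponent in the first multiclass case.

**Theorem 3** (Three outcomes, two actions). *As $\varepsilon\to0$, $\kappa_{3,2}(\varepsilon)=\varepsilon^{-3/5+o(1)}$.*

Four actions already give exponent $2/3$, by Theorem 1. The proof in Appendix B.4 reduces both directions of Theorem 3 to the minimal distance problem, which arose in work on Heilbronn's triangle problem. It then applies the results of Cohen et al. (2025) and Pohoata (2026).

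**Theorem 4** (Many outcomes). *For all $K\ge2$ and $0<\varepsilon\le1$, $\kappa_K(\varepsilon)\le15\varepsilon^{-2}\log K$. If $\varepsilon\le1/8$ and $K\ge\varepsilon^{-4}$, then $\kappa_{K,2}(\varepsilon)\ge\varepsilon^{-2}(\log K)/400$.*

The proof is in Appendix B.5.

## 4 CONTROLLED DECISION PROBLEMS

**A table can isolate one patient group.** Give each of $m$ groups an outcome distribution known to be one endpoint of a short segment. Suppose each table's Bayes value has a kink on one segment and is affine on all the others. An aware policy then studies one group, while a blind policy must study a constant fraction of them.

**Lemma 1** (Separated segments). *Let $m\ge2$, $q_1,\dots,q_m\in[-1,1]^D$, and $0<r\le1$. Let each $f_i:\mathbb R^D\to\mathbb R$ be a maximum of at most $M$ affine functions, with all coefficients at most $K$ in absolute value. Suppose that, on $|u|\le r$,*

$$f_i(q_i+ue_1)=|u|,\qquad u\mapsto f_i(q_j+ue_1)\ \text{ is affine for }j\ne i.$$

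*There is $c=c(K)>0$ such that $\varepsilon\le cr/m$ implies $\kappa_{K,M}(\varepsilon)\ge cm$ and $N_{K,M}(\varepsilon)\ge m$.*

The proof is in Appendix B.3. Its pool has exactly the deployment distribution, and all label probabilities are at least $1/(2K)$.

**A grid attains the exponent $1-1/K$.** Let $Q\ge2$ be an integer, $s=1/Q$, and $r=s/4$. Let the $q_i$ run over $\{0,s,\dots,1-s\}^D$, so $m=Q^D$. Put $f_i(q)=f(q-q_i)$, where

$$f(x)=\max\{|x_1|,\ \phi(x)-s/2\},\qquad\phi(x)=\max\{x_2,\dots,x_D,\,-(x_2+\dots+x_D)\},$$

and $\phi=0$ if $D=1$. This uses $K+1$ affine functions.

Consider $x=sw+ue_1$ with $w\in\mathbb Z^D$ and $|u|\le s/4$. Then $\phi(x)$ does not depend on $u$. It is zero if $w_2=\dots=w_D=0$, and a positive multiple of $s$ otherwise. There are three cases:

- If $w=0$, then $f=|u|$.
- If $w\ne0$ and $w_1=0$, then $f$ is constant.
- If $w_1\ne0$, then $|x_1|$ is affine in $u$ and stays within $s/4$ of a multiple of $s$. It never equals $\phi-s/2$, so $f$ is affine.

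Lemma 1 applies with $r/m=Q^{-K}/4$. Taking $Q=\lfloor(c/(4\varepsilon))^{1/K}\rfloor$ proves the lower bounds of Theorems 1 and 2 for small $\varepsilon$. For the remaining $\varepsilon$, the bound in Theorem 1 follows from $\kappa\ge1$.

**A fixed score is a suboptimal blind control.** A strictly proper score has a strictly convex potential $H$, and BEMPS greedily increases $\mathbb EH(P_{(Z,T)})$. Even exact planning for this objective can require a factor $\Omega(\varepsilon^{-2})$.

**Proposition 2** (Fixed scores). *Let $H$ be finite and strictly convex on the interior of $\Delta$. There is $c_H>0$ such that, for every $k$, some model and two-action table $U$ satisfy*

$$R_U(A)\ge R_U^\star(1)+c_Hk^{-1/2}$$

*whenever $A$ is a budget-$k$ policy that is greedy or optimal for $H$.*

The proof is in Appendix B.6. For binary outcomes, the best blind policy has gap at most $1/(2k^2)$.

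## 5 LIMITATIONS AND CONCLUSION

With $K$ outcomes, knowing the utility saves at most a factor $\widetilde O_K(\varepsilon^{-(1-1/K)})$ in labels, and some models attain this exponent. Pooling acquisitions for several wrong tables achieves the bound, whereas optimizing one fixed strictly proper score does not.

The results assume exact Bayesian inference and an additive regret tolerance. They are worst-case statements and do not predict equal-budget differences on a particular dataset. The random list in Proposition 1(ii) comes from a minimax argument, and we do not claim it is efficiently computable. We do not determine the logarithmic factors for $K\ge3$ or the two-action exponent for $K\ge4$.

## A BAYES-VALUE GEOMETRY

Unless indicated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and may change between occurrences.

A *split* is a triple $\sigma=(a,b,t)\in\Delta\times\Delta\times[0,1]$. Its gain for $U$ is

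$$g_U(\sigma)=(1-t)V_U(a)+tV_U(b)-V_U\big((1-t)a+tb\big)\ge0.$$

**Lemma 2** (Decomposition into splits). *If $S'$ refines $S$, there is a finitely supported positive measure $\omega$ on splits, of mass at most $D$, such that $W_U(S')-W_U(S)=\int g_U\,d\omega$ for every $U$.*

*Proof.* Given $S$, the posterior $P_{S'}$ has finite support and mean $P_S$. The laws on that support with that mean form a polytope, defined by nonnegativity and $K$ linear equations. Its vertices have at most $K$ atoms. By averaging, it suffices to treat a law with atoms $p_1,\dots,p_r$, positive weights $w_l$, and $r\le K$.

Let $z_l=w_1+\dots+w_l$, and let $\bar p_l$ be the weighted mean of the first $l$ atoms. Telescoping gives

$$\sum_{l=1}^r w_lV_U(p_l)-V_U(\bar p_r)=\sum_{l=2}^r z_l\,g_U(\bar p_{l-1},p_l,w_l/z_l).$$

There are at most $D$ terms on the right, each with weight at most one. □

Given tables $U_1,\dots,U_m$, abbreviate their values and gains by $V_j$ and $g_j$. Call $i$ *$(s,L)$-exposed* if some split $\sigma$ satisfies

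$$g_i(\sigma)\ge s,\qquad\sum_{j=1}^m g_j(\sigma)\le L\,g_i(\sigma).$$

**Lemma 3** (Few tables are exposed). *Let $0<s\le1/4$, $L\ge1$, and $\ell=\log(1/s)$. For every $m$, at most $CL\ell(\ell/s)^D$ indices are $(s,L)$-exposed.*

*Proof.* Write $\delta_vV(y)=V(y+v)+V(y-v)-2V(y)$. For a Bayes value, this is nonnegative, convex and even in $v$, and $4$-Lipschitz in $y$.

*Localization.* We first show that each exposed $i$ has a segment $[y_i-v_i,\,y_i+v_i]\subset\Delta$ with

$$h_i:=\delta_{v_i}V_i(y_i)\in[cs/\ell,\,1],\qquad\sum_j\delta_{Dv_i}V_j(y_i)\le CL\ell\,h_i. \tag{3}$$

Let $\sigma=(a,b,t)$ expose $i$. Let $\nu_j$ be the second-derivative measure of $u\mapsto V_j(a+u(b-a))$. This function is convex and $2$-Lipschitz, so $\nu_j$ has mass at most $4$. Moreover,

$$g_j(\sigma)=\int_0^1w\,d\nu_j,\qquad w(u)=\min\{(1-t)u,\ t(1-u)\}\le d(u):=\min\{u,1-u\}.$$

The region $d<s/8$ contributes at most $s/2\le g_i(\sigma)/2$ to $g_i(\sigma)$. Cover the rest by at most $C\ell$ intervals $[u-\rho/2,u+\rho/2]$ with $\rho=d(u)/(2D)$, spacing their centers geometrically toward each endpoint. One of them contributes at least $g_i(\sigma)/(C\ell)$. Fix its $u$ and $\rho$, and set $y_i=a+u(b-a)$ and $v_i=\rho(b-a)$.

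Since $w$ is concave and nonnegative on $[0,1]$, it lies between $w(u)/2$ and $3w(u)/2$ on $[u-D\rho,u+D\rho]$. For $\alpha>0$,

$$\delta_{\alpha v_i}V_j(y_i)=\int(\alpha\rho-|u'-u|)_+\,\nu_j(du').$$

Taking $\alpha=1$ and $\alpha=D$ yields

$$h_i\ge\frac{\rho}{w(u)}\cdot\frac{g_i(\sigma)}{C\ell},\qquad\delta_{Dv_i}V_j(y_i)\le\frac{2D\rho}{w(u)}\,g_j(\sigma).$$

Now $\rho/w(u)\ge1/(2D)$ and $h_i\le2\|v_i\|_1\le1$, which proves Eq. (3).

*Counting.* Classify the exposed indices by the power of two $h$ with $h\le h_i<2h$. For each $h$, partition $\Delta$ into at most $Ch^{-D}$ cells of $\ell_1$-diameter at most $h/8$, and subdivide the class by the cell containing $y_i$. Summing over $h$ gives at most $C(\ell/s)^D$ groups. It remains to bound each group by $CL\ell$.

Within a group, draw an arc $i\to j$ when $j\ne i$ and $\delta_{Dv_i}V_j(y_i)\ge h/4$. By Eq. (3), all outdegrees are at most some $q\le CL\ell$. The underlying graph has average degree at most $2q$, so it has an independent set containing at least a fraction $1/(2q+1)$ of the group.

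Suppose $D+1$ indices were independent. Their vectors $v_i$ lie in the $D$-dimensional tangent space of $\Delta$, so they satisfy a linear relation. Dividing by its largest coefficient gives an index $j$ with $v_j=\sum_{i\ne j}\alpha_iv_i$ and $|\alpha_i|\le1$. By convexity and evenness in $v$, followed by the Lipschitz bound in $y$,

$$h\le\delta_{v_j}V_j(y_j)\le\frac1D\sum_{i\ne j}\delta_{Dv_i}V_j(y_j)\le\frac1D\sum_{i\ne j}\Big(\delta_{Dv_i}V_j(y_i)+\frac h2\Big)<\frac{3h}4.$$

This is impossible. Each group therefore has at most $D(2q+1)$ members. □

**Lemma 4** (Sampling tables). *There is $C_0=C_0(K)\ge1$ with the following property. Let $0<s\le1/4$, $64/m\le\beta\le1/6$, and $x\ge C_0\log(m/s)$. Suppose at most half of $m$ tables are $(s,x/\beta)$-exposed. Then some index set $J$ with $\beta m/4\le|J|\le2\beta m$ satisfies*

$$\sum_{i\in J}g_i(\sigma)\le6\beta\sum_{j\notin J}g_j(\sigma)+6xs\qquad\text{for every split }\sigma. \tag{4}$$

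*Proof.* Put each unexposed index in $J$ independently with probability $\beta$. By Chebyshev's inequality, the size condition holds with probability at least $3/4$.

Gains are Lipschitz in $(a,b,t)$ with an absolute constant. Hence there is a net of at most $(Cm/s)^{2K}$ splits that approximates all the $g_j$ simultaneously to within $s/m$. Choose $C_0$ so that $e^x$ is at least four times its size.

Fix a split in the net and let $G=\sum_jg_j$. Every unexposed index has $g_i\le b:=s+\beta G/x$. Using $e^z\le1+2z$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_{i\in J}g_i/b\Big)\le\exp(2\beta G/b).$$

By Markov's inequality, except with probability $e^{-x}$,

$$\sum_{i\in J}g_i\le2\beta G+xb=3\beta G+xs.$$

A union bound gives a set $J$ of the required size for which this holds throughout the net. Passing to an arbitrary split changes each sum by at most $s$, so $\sum_{i\in J}g_i\le3\beta G+3xs$ everywhere. Move the terms of $G$ indexed by $J$ to the left and use $3\beta\le1/2$. □

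## B FORMAL PROOFS

### B.1 Irreplaceable information

We prove the following implication, which is also used for Theorem 3.

**Lemma 5.** *Fix $M\le\infty$ and $a>0$. Suppose the conclusion of Lemma 3 holds with exponent $a$ in place of $D$ for tables with at most $M$ actions. Then*

$$N_{K,M}(\varepsilon)=O\big(\varepsilon^{-a/(a+1)}\log^3(e/\varepsilon)\big).$$

Taking $a=D$ gives the upper bound of Theorem 2.

*Proof.* By monotonicity, it suffices to treat small $\varepsilon$. Put $\Lambda=\log(1/\varepsilon)$ and

$$s=\Lambda\varepsilon^{1/(a+1)},\qquad\beta=\frac1{400\Lambda},\qquad x=2C_0\Lambda,\qquad m=\big\lceil B\Lambda^3\varepsilon^{-a/(a+1)}\big\rceil.$$

Since $\log(1/s)\le\Lambda$, any family of tables has $O(\Lambda^3\varepsilon^{-a/(a+1)})$ indices that are $(s,x/\beta)$-exposed. Choose the constant $B$, independently of $\varepsilon$, so that this number is at most $m/4$ and

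$$6Dxs\le\varepsilon\beta m/16. \tag{5}$$

For small $\varepsilon$ we also have $s\le1/4$, $m/s\le\varepsilon^{-2}$, and $\beta m\ge128$. Thus Lemma 4 applies to any family of between $m/2$ and $m$ tables with at most $M$ actions.

Suppose $S_1,\dots,S_m$ satisfy Eq. (2). For an index set $I$ and $j\notin I$, define the gap

$$\gamma_j(I)=W_{U_j}(S_j)-W_{U_j}(S_I).$$

It lies in $[\varepsilon,1]$, because $S_{-j}$ refines $S_I$.

Start with $I=\varnothing$, and repeat the following step while $|I|\le m/2$. Apply Lemma 4 to the rescaled tables

$$\widetilde U_j=\frac{\varepsilon}{\gamma_j(I)}\,U_j,\qquad j\notin I,$$

whose entries remain in $[0,1]$. This gives a set $J$ disjoint from $I$, with $\beta m/8\le|J|\le2\beta m$. Let $I'=I\cup J$, and take the measure $\omega$ of Lemma 2 for the refinement from $S_I$ to $S_{I'}$.

For $i\in J$, the signal $S_{I'}$ refines $S_i$, so $\int g_{\widetilde U_i}\,d\omega\ge\varepsilon$. For $j\notin I'$,

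$$\int g_{\widetilde U_j}\,d\omega=\varepsilon\Big(1-\frac{\gamma_j(I')}{\gamma_j(I)}\Big)\le\varepsilon\log\frac{\gamma_j(I)}{\gamma_j(I')}.$$

Integrating Eq. (4) against $\omega$ gives

$$\frac{\varepsilon\beta m}8\le6\beta\varepsilon\sum_{j\notin I'}\log\frac{\gamma_j(I)}{\gamma_j(I')}+6Dxs.$$

By Eq. (5), it follows that

$$\sum_{j\notin I'}\log\frac{\gamma_j(I)}{\gamma_j(I')}\ge\frac m{96}. \tag{6}$$

Replace $I$ by $I'$ and continue.

Each step adds at most $2\beta m$ indices, so there are at least $1/(4\beta)=100\Lambda$ steps. The left sides of Eq. (6) then sum to more than $m\Lambda$. But for each $j$ its terms telescope to at most $\Lambda$, since $\gamma_j$ stays in $[\varepsilon,1]$ while $j$ is unselected. This contradiction shows that $N_{K,M}(\varepsilon)<m$. □

### B.2 Pooling and the upper bounds

*Proof of Proposition 1.* (i) Let $S_j=(Z,T_{A_{U_j}})$. For fixed $U_0,\dots,U_k$, call $j$ bad if $W_{U_j}(S_j)\ge W_{U_j}(Z,S_{-j})+\varepsilon$. The bad signals form an $\varepsilon$-irreplaceable family, so there are at most $N(\varepsilon)$ of them. By exchangeability, index $0$ is bad with probability at most $N(\varepsilon)/(k+1)$.

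(ii) Fix $\eta>0$ and consider a zero-sum game. One player chooses a list of $2N(\eta)$ policies of the form $A_{U'}$, and the other chooses a table $U$. The first wins if the pooled regret is less than $R_U(A_U)+\eta$. There are finitely many deterministic policies, so the payoff matrix has finitely many distinct rows and columns. By (i), the first player can win with probability at least $1/2$ against any mixed strategy. The minimax theorem gives one random list that wins with probability at least $1/2$ against every $U$.

For each $r\ge0$, draw $2(r+1)$ independent such lists at level $\eta_r=2^{r-1}\varepsilon$, and pool them all. The lists are empty once $\eta_r>1$. For each $U$, the excess regret over $A_U$ is at least $\eta_r$ with probability at most $4^{-(r+1)}$. Its expectation is therefore at most

$$\eta_0+\sum_{r\ge0}\eta_{r+1}4^{-(r+1)}=\varepsilon.\qquad\square$$

*Proof of the upper bounds in Theorem 1.* Apply Proposition 1(ii) with $A_U$ optimal and insert Theorem 2. The series $\sum_r(r+1)2^{-r(1-1/K)}$ converges, giving the general bound.

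For $K=2$, identify a posterior with its first coordinate. Put $f_A(t)=\mathbb E(P_{(Z,T_A)}-t)_+$, and let $F=\max_Af_A$ over deterministic budget-$n$ policies. Then $F$ is convex, with slope $-1$ for $t<0$ and slope $0$ for $t>1$. The pairs $(t,g)$ with $t\in[0,1]$ and $g\in\partial F(t)$ form a continuous monotone curve from $(0,-1)$ to $(1,0)$. Choose points $(t_j,g_j)$ on it with $t_j+g_j=-1+(2j-1)/k$, for $j=1,\dots,k$.

The subdifferential of a finite maximum is the convex hull of the active subdifferentials. Hence some mixture $A_j$ of policies has an averaged function satisfying $f_{A_j}(t)\ge F(t_j)+g_j(t-t_j)$ for all $t$. Given $(t,g)$ on the curve, choose $j$ with $|t+g-t_j-g_j|\le1/k$. Then

$$F(t)-f_{A_j}(t)\le(g-g_j)(t-t_j)\le\frac1{4k^2}.$$

The policy $A$ that pools $A_1,\dots,A_k$ thus has $f_A\ge F-1/(4k^2)$ on $[0,1]$.

Every binary Bayes value has slopes in $[-1,1]$. It is therefore an affine function plus $\int(p-t)_+\,\nu(dt)$, for a positive measure $\nu$ of mass at most $2$. The affine part has the same expectation under every policy. The excess regret of $A$ is consequently at most $1/(2k^2)$. □

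*Proof of Corollary 1.* Run the policies of Eq. (1) for budgets $1,2,4,\dots$ in succession and pool them. The first stage with budget parameter at least $n$ ends within $4\kappa_K(\varepsilon)n$ labels.

For a proper score, form a table with one action for each of the finitely many predictive distributions that any transcript can produce. By propriety, its Bayes value equals the expected score at each such distribution. Apply Eq. (1) to this table. □

### B.3 Separated segments

*Proof of Lemma 1.* Define the affine map

$$\iota(q)=\frac1K\mathbf 1+\frac1{4K^2}\sum_{l=1}^Dq^{(l)}(e_l-e_K),$$

where $q^{(l)}$ is the $l$th coordinate of $q$. It sends $[-2,2]^D$ to distributions whose entries are at least $1/(2K)$. An affine function of $q$ is a linear function of $\iota(q)$, with coefficients enlarged by a factor depending only on $K$. Hence there are $c_1=c_1(K)>0$ and tables $U_i$ with at most $M$ actions such that $V_{U_i}(\iota(q))=\frac12+c_1f_i(q)$.

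Let $\theta$ be uniform on $\{\pm1\}^m$, let $\mu$ be uniform on $\mathcal X=\{1,\dots,m\}$, and set $p(\cdot\mid j,\theta)=\iota(q_j+\theta_jre_1)$. Put $n=\lceil16K^4/r^2\rceil$, and place $mn$ copies of each input in the pool.

For a transcript $T$, write $b_j=\mathbb E[\theta_j\mid T]$. The predictive distribution at input $j$ is $\iota(q_j+b_jre_1)$. Since $\mathbb Eb_j=0$, the hypotheses on $f_i$ give

$$W_{U_i}(Z,T)=W_{U_i}(Z)+\frac{c_1r}m\,\mathbb E|b_i|. \tag{7}$$

The same identity holds when $T$ is any collection of coordinates of $\theta$. Thus the signals $(Z,\theta_i)$ are $(c_1r/m)$-irreplaceable.

An aware policy can read $n$ labels at input $i$. The frequency of outcome $1$ has variance at most $1/(4n)$, and its mean is displaced by $\theta_ir/(4K^2)$. By Chebyshev's inequality, it identifies $\theta_i$ with error at most $1/4$. Hence $\mathbb E|b_i|\ge1/2$.

Now take a deterministic policy with budget $kn$, and let $n_i$ be its expected number of queries at input $i$. The quantity $\mathbb E|b_i|$ is the total variation distance between the transcript laws given $\theta_i=1$ and $\theta_i=-1$. The two label laws at $i$ have KL divergence at most their $\chi^2$ divergence, which is at most $r^2$. Apply the chain rule with the other coordinates of $\theta$ fixed, then use joint convexity. The transcript divergence is at most $r^2$ times the expected number of queries at $i$ given $\theta_i=1$, and so at most $2r^2n_i$. Pinsker's and Jensen's inequalities give

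$$\frac1m\sum_i\mathbb E|b_i|\le\frac1m\sum_i\sqrt{r^2n_i}\le\sqrt{17K^4k/m}.$$

This bound persists under mixing of policies. If $k\le m/(272K^4)$, some $i$ has $\mathbb E|b_i|\le1/4$. By Eq. (7), the excess regret for $U_i$ is then at least $c_1r/(4m)$. □

### B.4 Three outcomes and two actions

We use the following result. Its upper bound is Corollary 1.2 of Cohen et al. (2025), and its lower bound is the main result of Pohoata (2026).

**Minimal distance theorem.** *Let $d_m$ be the supremum of $\min_{i\ne j}\operatorname{dist}(p_i,\mathcal L_j)$ over points $p_1,\dots,p_m\in[0,1]^2$ and lines $\mathcal L_i\ni p_i$. Then $d_m=m^{-2/3+o(1)}$.*

*Proof of Theorem 3.* Fix $\eta>0$.

*Lower bound.* For large $m$, take $2m$ point–line pairs with all cross distances at least $r=m^{-2/3-\eta}$. After exchanging the coordinates if necessary, $m$ of the lines have equations

$$\psi_i(q):=\langle(1,\alpha_i),\,q-p_i\rangle=0,\qquad|\alpha_i|\le1.$$

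Then $|\psi_i(p_j)|\ge r$ for $j\ne i$. The functions $f_i=|\psi_i|$ satisfy Lemma 1 with $M=2$ and $q_i=p_i$. Hence $\kappa_{3,2}(\varepsilon)\ge cm$ whenever $\varepsilon\le cm^{-5/3-\eta}$.

*Upper bound.* We prove the bound of Lemma 3 with exponent $3/2+\eta$. A two-action Bayes value is a linear function plus $|\psi_j|/2$, where $\psi_j$ is the linear form given by the difference of its rows. Therefore

$$\delta_vV_j(y)=\big(|\psi_j(v)|-|\psi_j(y)|\big)_+.$$

For an exposed index $i$, take $y_i$ and $v_i$ from Eq. (3), with $D=2$. Put $H_i=|\psi_i(v_i)|\ge h_i\ge cs/\ell$. Since $h_i>0$, the form $\psi_i$ vanishes at some $p_i\in[y_i-v_i,y_i+v_i]$. Using $|\psi_j(y_i)|\le|\psi_j(p_i)|+|\psi_j(v_i)|$ in Eq. (3) gives

$$\sum_j\big(|\psi_j(v_i)|-|\psi_j(p_i)|\big)_+\le CL\ell\,H_i. \tag{8}$$

Work in the Euclidean plane of $\Delta$. Let $\mathcal L_i$ be the zero line of $\psi_i$, let $w_i$ be its gradient, and let $\alpha_i\in(0,\pi/2]$ be the angle between $v_i$ and $\mathcal L_i$. Since $H_i=|w_i||v_i|\sin\alpha_i$, both $|w_i|$ and $\alpha_i$ lie in $[cs/\ell,C]$. Keeping a fraction $c/\ell^2$ of the exposed indices, we may assume that the $|w_i|$ agree within a factor two and that all $\alpha_i$ lie in one interval $[\alpha,2\alpha)$.

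Cut the circle of directions $\mathbb R/\pi\mathbb Z$ into equal arcs of length between $\alpha/4$ and $\alpha/2$. Each arc has boundedly many others within distance $4\alpha$. We can therefore color the arcs with boundedly many colors so that distinct arcs of one color are at least $4\alpha$ apart. Keep the indices whose lines have the most common color.

Any two retained lines make an angle at most $\alpha/2$ or at least $4\alpha$. By the triangle inequality, $v_i$ makes an angle at least $\alpha/2\ge\alpha_i/4$ with every retained line. Thus $|\psi_j(v_i)|\ge H_i/8$ for all retained $i$ and $j$.

By Eq. (8), each retained $i$ has at most $CL\ell$ retained indices $j$ with $|\psi_j(p_i)|\le H_i/16$. Pass to an independent set, as in Lemma 3, keeping a further fraction $c/(L\ell)$. On this set, $\operatorname{dist}(p_i,\mathcal L_j)\ge cs/\ell$ whenever $i\ne j$. After scaling $\Delta$ into a unit square, the minimal distance theorem bounds its size by $C_\eta(\ell/s)^{3/2+\eta/2}$.

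The number of exposed indices is therefore at most

$$C_\eta L\ell^3(\ell/s)^{3/2+\eta/2}\le C'_\eta L\ell(\ell/s)^{3/2+\eta}.$$

Apply Lemma 5 with $a=3/2+\eta$, then Proposition 1(ii). As $\eta\to0$, the exponents in both bounds tend to $3/5$. □

### B.5 Many outcomes

*Proof of Theorem 4. Upper bound.* Suppose Eq. (2) holds, and let $P_j$ be the posterior given $S_1,\dots,S_j$. By monotonicity of values, and because table entries lie in $[0,1]$,

$$\varepsilon\le\mathbb E\big[V_{U_j}(P_j)-V_{U_j}(P_{j-1})\big]\le\mathbb E\,\mathrm{TV}(P_j,P_{j-1}).$$

Pinsker's and Jensen's inequalities give $\mathrm I(Y;S_j\mid S_1,\dots,S_{j-1})\ge2\varepsilon^2$. Summing shows that $N_K(\varepsilon)\le(\log K)/(2\varepsilon^2)$. Proposition 1(ii) gives the stated bound, since $8\sum_{r\ge0}(r+1)4^{-r}<15$.

*Lower bound.* Let $K'=2^d\in(K/2,K]$, and let $\theta$ be uniform on $\mathbb F_2^d$. There is one deployment input, with outcome $Y=\theta$. Put $\eta=4\varepsilon\le1/2$. For each nontrivial character $\chi$, the pool contains an input whose label is $\pm1$ with mean $\eta\chi(\theta)$. The table $U_\chi$ pays one for a correct guess of $\chi(Y)$ and zero otherwise. Its value is $\frac12+\frac12\mathbb E|b_\chi|$, where $b_\chi=\mathbb E[\chi(\theta)\mid T]$. One query attains $\mathbb E|b_\chi|=\eta$.

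For any policy, let $\pi_t$ be the posterior after $t$ queries, and put $\Phi_t=K'\sum_\theta\pi_t(\theta)^2$. By Parseval's identity, $\Phi_t=1+\sum_\chi b_\chi^2$. Two laws on $\{\pm1\}$ with means in $[-\eta,\eta]$ have $\chi^2$ divergence at most $4\eta^2/(1-\eta^2)\le6\eta^2$. Writing $\bar p$ for the predictive law at the next query $x$, Bayes' rule gives

$$\mathbb E[\Phi_{t+1}\mid\text{past}]=K'\sum_\theta\pi_t(\theta)^2\sum_y\frac{p(y\mid x,\theta)^2}{\bar p(y)}\le(1+6\eta^2)\Phi_t.$$

If $k\le\varepsilon^{-2}(\log K)/400$, then $6k\eta^2\le\frac12\log K'$, so $\mathbb E\Phi_k\le\sqrt{K'}$. Some character therefore has

$$\mathbb E|b_\chi|\le\Big(\frac{\sqrt{K'}-1}{K'-1}\Big)^{1/2}\le(K')^{-1/4}<2\varepsilon.$$

Its excess regret over the one-query optimum exceeds $(4\varepsilon-2\varepsilon)/2=\varepsilon$. □

### B.6 Fixed scores

*Proof of Proposition 2.* Use $\iota$ and $c_1$ from Appendix B.3. The function $h(t)=H(\iota(te_1))$ is continuous and strictly convex on $[-2,2]$. It has a second-order expansion almost everywhere. Hence there are $t_0\in(0,1)$ and $C_H$ such that

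$$h(t_0+\eta)+h(t_0-\eta)-2h(t_0)\le C_H\eta^2\qquad(0<\eta\le1).$$

Let $\theta_0,\dots,\theta_k$ be independent fair signs. Deployment input $0$ has mass $1/2$ and outcome law $\iota((t_0+\eta\theta_0)e_1)$. Each input $j\in\{1,\dots,k\}$ has mass $1/(2k)$ and law $\iota((\theta_j-1)e_1)$. The pool consists of $k+1$ further inputs, and the label of item $j$ reveals $\theta_j$.

Whether an item is queried is independent of its own sign, so expected score gains add over queried items. Item $0$ gains at most $C_H\eta^2/4$. Every other item gains

$$\frac{h(0)+h(-2)-2h(-1)}{4k}>0.$$

Take $\eta=c'k^{-1/2}$, with $c'$ sufficiently small in terms of $H$. Then greedy and optimal budget-$k$ policies both query exactly the items $1,\dots,k$.

Consider the two-action table with $V_U(\iota(q))=\frac12+c_1|q^{(1)}-t_0|$. It gains nothing from those items, and it gains $c_1\eta/2$ from item $0$. □
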